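# Multi-Task Learning and ANIL in Wide Networks: A Short Proof of Their Closeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao and Li (2021) showed that multi-task learning (MTL) and the meta-learning algorithm ANIL make similar predictions on unseen tasks. For ReLU networks of depth $L$ and width above $O(\epsilon^{-2})$, the gap is at most $O(\lambda\tau+1/L)+\epsilon$. We give an elementary proof with no tangent kernel, no linearization and no large-depth analysis. Training moves the parameters a bounded distance, so at width $h$ it moves the features by $O(h^{-1/2})$, and a freshly drawn test head does not amplify this change. The gap is therefore at most $\epsilon$. We also treat heads that all start from the same value, which is the case described by the kernel formulas of the original paper. There, one resolvent identity gives the bound $O(1/L)$.

## 1. Introduction

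Multi-task learning trains a shared representation with one output head per task (Caruana, 1997). ANIL (Raghu et al., 2020) keeps a single head and adapts it to each task by $\tau$ inner gradient steps of size $\lambda$. Wang et al. (2021, Theorem 1) connect the two for He-initialized ReLU networks. On any test task, once the width exceeds some $h^*=O(\epsilon^{-2})$, the fine-tuned predictions satisfy, with high probability,

$$\|F_{\rm ANIL}-F_{\rm MTL}\|\le O(\lambda\tau+1/L)+\epsilon. \tag{1}$$

The data are treated as constants, and $h^*$ is chosen after the depth, the hyperparameters and the confidence level.

Their proof is the only one we know. It imports convergence and linearization theorems, solves both linearized dynamics, and computes four composite kernels. It then imports the spectra of deep kernels and compares two inverses by a Woodbury expansion and a perturbation argument. This suggests a question:

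> *How much of this machinery does the conclusion need?*

The answer depends on how the test head is initialized. The protocol of their theorem (their Sec. 3.4) draws a new random head. Their kernel formulas are instead those of networks whose heads all start from one common value (see Sec. 4.2). We prove (1) under both readings.

- *A fresh test head.* Two short lemmas give (1) with right-hand side $\epsilon$ alone and $h^*=O(\epsilon^{-2})$. The proof imports no theorem about neural network training.
- *A common initial head.* The inner loop only multiplies the training residual by an invertible matrix, which does not affect the limiting solution. This gives (1) without the term $\lambda\tau$. The one additional result we import is convergence of the tangent kernel at initialization.

## 2. Related Work

**Meta-Learning with Wide Networks.** The original proof of (1) rests on the linearization theory of Lee et al. (2019), its extension to meta-learning by Wang et al. (2020), and the spectral results of Xiao et al. (2020). We use none of these, and no lemma of Wang et al. (2021).

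**Lazy Training and Transfer.** Wide networks stay near their initialization (Chizat et al., 2019). The idea closest to our main argument is due to Yang and Hu (2021), who observed that pretraining cannot help a new linear head in the kernel limit. Karakida and Akaho (2021) likewise note that different heads do not interact in this regime. We apply the idea to (1), with a rate, for infinite training time and for the bi-level ANIL objective.

**Proof Techniques.** Proving convergence from the last-layer gradient and a Lipschitz bound on the features follows Nguyen (2021). The path-length estimate is the classical Polyak–Łojasiewicz argument; see Oymak and Soltanolkotabi (2019). Lemmas 3 and 4, needed only for a common head, are qualitative forms of known facts, which we reprove. Lemma 3 uses the sign counting of Allen-Zhu et al. (2019) and Gaussian conditioning as in Arora et al. (2019). The asymptotics behind Lemma 4 appear in Hayou et al. (2019), Xiao et al. (2020), and Terjék and González-Sánchez (2025).

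## 3. Preliminaries

We first put both algorithms in one form. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 3.1 Network Architecture

Inputs have unit norm and $\sigma$ is the ReLU. In the NTK parameterization, a network with He's initialization (weight variance 2, no biases) computes

$$z^0=x,\qquad a^l=W^lz^{l-1},\qquad z^l=\sqrt{2/h}\,\sigma(a^l)\in\mathbb R^h\qquad(1\le l\le L-1).$$

Call $u=(W^1,\dots,W^{L-1})$ the *body*. For a list of inputs $Z$, let $\phi_u(Z)$ have rows $z^{L-1}(x)$, $x\in Z$, and put $K_u(Z,Z')=\phi_u(Z)\phi_u(Z')^\top$. With a *head* $w\in\mathbb R^{h\times k}$, the output is $\phi_u(Z)w$.

The initial body $u_0$ and each initial head have i.i.d. $\mathcal N(0,1)$ entries, and the heads are independent of $u_0$. The initial training heads may be equal or mutually independent.

### 3.2 Multi-Task Learning and ANIL

There are $N$ training tasks $(X_i,Y_i)$ of $n$ samples each, stacked as $(\mathcal X,\mathcal Y)$. The loss is the squared loss.

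One inner step on data $(Z,Y)$ multiplies the residual $\phi_u(Z)w-Y$ by $I-\lambda K_u(Z,Z)$. So $\tau$ steps multiply it by $p_\tau(K_u(Z,Z))$ and produce the head

$$w+\phi_u(Z)^\top q_\tau\big(K_u(Z,Z)\big)\big(Y-\phi_u(Z)w\big),$$

where $p_\tau(s)=(1-\lambda s)^\tau$ and $q_\tau(s)=(1-p_\tau(s))/s$. For a continuous-time inner loop, as in the formulas of Wang et al. (2021), $p_\tau(s)=e^{-\lambda\tau s}$. We allow the continuous loop with any $\lambda$, and the discrete loop with any step size small enough that $\lambda|Z|<1$. In both cases $p_\tau$ and $q_\tau$ are entire, and $0<p_\tau\le1$ on $[0,|Z|]$.

Both algorithms therefore minimize $\frac12\|g\|^2$ over $\theta=(u,w)$, where

$$g(\theta)=E_u(\Psi_uw-\mathcal Y). \tag{2}$$

| | $w$ | $\Psi_u$ | $E_u$ |
|---|---|---|---|
| MTL | $N$ stacked heads | $\operatorname{diag}_i\phi_u(X_i)$ | $I$ |
| ANIL | one head | $\phi_u(\mathcal X)$ | $\operatorname{diag}_i p_\tau(K_u(X_i,X_i))$ |

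### 3.3 Fine-Tuning on a Test Task

A test task has query inputs $X$ and support data $(X',Y')$. A test head $v$ is placed on the body $u$ and fine-tuned for $\hat\tau$ steps. The prediction is

$$F(u)=\phi_u(X)v+S_u\big(Y'-\phi_u(X')v\big),\qquad S_u=K_u(X,X')\,q_{\hat\tau}\big(K_u(X',X')\big).$$

$F_{\rm MTL}$ and $F_{\rm ANIL}$ are the values of $F$ at the two fully trained bodies. As in Wang et al. (2021, Sec. 3.4 and App. B.1), both methods use the same $u_0$ and $v$. Appendix B.2 removes this coupling.

Writing $\Delta(Z)=\phi_u(Z)-\phi_{u_0}(Z)$, we have the identity

$$F(u)-F(u_0)=\Delta(X)v-S_u\Delta(X')v+(S_u-S_{u_0})\big(Y'-\phi_{u_0}(X')v\big). \tag{3}$$

## 4. Theoretical Analysis

**Problem Setup.** The symbols $O_P$ and $o_P$ denote order in probability as $h\to\infty$, with the data and $L,\lambda,\tau,\hat\tau$ fixed. A *fixed ball* is a set $\{\|\theta-\theta_0\|\le R\}$ with $R$ independent of $h$.

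**NNGP Kernel.** By the law of large numbers, applied layer by layer, $K_{u_0}(x,x')\to\mathcal K(x,x')=\cos\alpha_L$ in probability. Here $\alpha_1$ is the angle between $x$ and $x'$, and (Cho and Saul, 2009)

$$\cos\alpha_{l+1}=\cos\alpha_l+\frac{\sin\alpha_l-\alpha_l\cos\alpha_l}{\pi}. \tag{4}$$

A kernel written without arguments is evaluated on $(\mathcal X,\mathcal X)$. Like Wang et al. (2021, App. B.4), we take the training inputs to be distinct and $\mathcal K\succ0$. For $L\ge3$ the first condition implies the second (Appendix A.2).

Put $D=\operatorname{diag}_i\mathcal K(X_i,X_i)\succ0$. Then $\Psi_{u_0}\Psi_{u_0}^\top\to M$, where $M=D$ for MTL and $M=\mathcal K$ for ANIL. Let $E$ and $S$ be the limits of $E_{u_0}$ and $S_{u_0}$. Since $\mathcal K(X_i,X_i)$ has trace $n$, we have $E\succ0$.

**Training Dynamics.** Training is gradient flow. The learning rate only rescales time, so we set it to 1. For almost every $t$,

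$$\dot\theta=-B^\top g,\qquad \dot g=B\dot\theta, \tag{5}$$

where $B$ is a Jacobian of $g$ at $\theta_t$. Appendix A.1 gives the usual meaning of this at the kinks of the ReLU.

### 4.1 Closeness Between MTL and ANIL with a Fresh Test Head

**Lemma 1 (Stable Features).** *On a fixed ball, each $z^l(x)$ has norm $O_P(1)$ and is Lipschitz in $u$ with constant $O_P(h^{-1/2})$. The same holds for $K_u$, $E_u$ and $S_u$.*

*Proof.* The Gaussian matrices $W_0^l$ have operator norm $O_P(\sqrt h)$ (Vershynin, 2018, Theorem 4.4.5). Hence so does $W^l$, uniformly on the ball. For two bodies $u,\tilde u$ in the ball,

$$\|z^l\|\le\sqrt{2/h}\,\|W^l\|_{\rm op}\|z^{l-1}\|,$$

$$\|z^l-\tilde z^l\|\le\sqrt{2/h}\,\Big(\|u-\tilde u\|\,\|z^{l-1}\|+\|\tilde W^l\|_{\rm op}\|z^{l-1}-\tilde z^{l-1}\|\Big).$$

Induction on $l$ gives the claim for $z^l$, and hence for $K_u$. The matrices $E_u$ and $S_u$ are fixed smooth functions of finitely many values of $K_u$. ∎

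**Lemma 2 (Short Training Path).** *For either algorithm, with probability tending to 1, the flow converges to a zero of $g$. Both $\int_0^\infty\|\dot\theta\|\,dt$ and $\int_0^\infty\|g\|\,dt$ are $O_P(1)$.*

*Proof.* Choose $\mu>0$ with $EME\succeq2\mu^2I$, and let $\delta>0$. Each initial output has second moment $k$, so $\|g(\theta_0)\|=O_P(1)$. Choose $R$ such that $\|g(\theta_0)\|<\mu R$ with probability at least $1-\delta$ for large $h$. By Lemma 1, with probability tending to 1, we also have $E_u\Psi_u\Psi_u^\top E_u\succeq\mu^2I$ throughout the ball of radius $R$.

Suppose both events hold. The head component of $\dot\theta$ is $-\Psi_u^\top E_ug$, so $\|\dot\theta\|\ge\mu\|g\|$ in the ball. The flow stops if $g$ reaches 0. Until then, while it is in the ball, (5) gives

$$-\frac{d}{dt}\|g\|=\frac{\|\dot\theta\|^2}{\|g\|}\ \ge\ \mu\|\dot\theta\|\ \ge\ \mu^2\|g\|.$$

So the path up to its first exit has length at most $\|g(\theta_0)\|/\mu<R$. It therefore never exits, it converges, and $\|g(\theta_t)\|\le\mu Re^{-\mu^2t}$. ∎

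By Lemma 2, an estimate in probability that holds on every fixed ball also holds along the whole training path.

**Theorem 1.** *Let the test head $v$ be drawn independently of training. For every test task and $\delta>0$ there is a constant $C$ such that, for all $\epsilon\in(0,1]$ and $h>h^*=C\epsilon^{-2}$, with probability at least $1-\delta$,*

$$\|F_{\rm ANIL}-F_{\rm MTL}\|\le\epsilon.$$

*In particular, (1) holds.*

*Proof.* Let $u$ be either trained body and $Z\in\{X,X'\}$. By Lemmas 1 and 2, $\Delta(Z)$ and $S_u-S_{u_0}$ are $O_P(h^{-1/2})$. Since $v$ is independent of $\Delta(Z)$,

$$\mathbb E\big[\|\Delta(Z)v\|^2\,\big|\,\Delta(Z)\big]=k\|\Delta(Z)\|^2,$$

so $\Delta(Z)v=O_P(h^{-1/2})$ too. The factors $S_u$ and $Y'-\phi_{u_0}(X')v$ are $O_P(1)$. By (3), both predictions are within $O_P(h^{-1/2})$ of the same matrix $F(u_0)$. ∎

**Remark.** The two methods agree here because both predict as the untrained features do. Theorem 1 also holds for hidden layers of arbitrary widths, with $h$ the smallest (Appendix B.1).

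### 4.2 Closeness Between MTL and ANIL with a Common Initial Head

Now let all training heads and the test head start from one Gaussian matrix $w_0$. Let $J(Z)$ be the Jacobian of $u\mapsto\phi_u(Z)w_0$ at $u_0$.

**Neural Tangent Kernel.** We use the following consequence of Arora et al. (2019, Theorem 3.1). For $k=1$ and unit inputs $x,x'$, the inner product of the full parameter gradients of the outputs at initialization converges in probability to $\Theta(x,x')=\Theta_L$, where

$$\Theta_1=\cos\alpha_1,\qquad\Theta_{l+1}=(1-\alpha_l/\pi)\,\Theta_l+\cos\alpha_{l+1}. \tag{6}$$

The head contributes $\mathcal K$ to this limit, so the body contributes $H=\Theta-\mathcal K$.

For two *independent* head columns, the body gradients are asymptotically orthogonal. Indeed, given $u_0$ and one column, their inner product is a centered Gaussian, with variance $O_P(1/h)$ by Lemma 1. Hence, for any $k$,

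$$J(Z)J(Z')^\top\to H(Z,Z')\otimes I_k. \tag{7}$$

We omit $\otimes I_k$ below. Wang et al. (2021, App. B.3) use the limit $H$ between different heads as well. This is why their formulas correspond to a common initial head.

We need two standard facts, proved in Appendix C.

**Lemma 3 (Stable Jacobian).** *For each input $x$, uniformly on a fixed ball, every Jacobian of $(u,w)\mapsto\phi_u(x)w$ is within $o_P(1)$ of the Jacobian at initialization.*

**Lemma 4 (Depth).** *There is a constant $C$, depending only on the training and test inputs, such that $\|S\|\le C$ and $\|(H+M)^{-1}\|\le C/L$ for $M\in\{\mathcal K,D\}$.*

**Theorem 2.** *Let all heads start from $w_0$. For every test task and $\delta>0$ there is a constant $C$, depending only on the data and $\delta$, such that for all $h$ above some $h_0$, with probability at least $1-\delta$,*

$$\|F_{\rm ANIL}-F_{\rm MTL}\|\le C/L.$$

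*The threshold $h_0$ does not involve $\epsilon$, so (1) holds with $h^*=h_0=O(\epsilon^{-2})$.*

*Proof.* Put $r=\mathcal Y-\phi_{u_0}(\mathcal X)w_0$, which is the same for both algorithms. Let $A=[\,J(\mathcal X),\ \Psi_{u_0}]$ be the initial Jacobian of $\Psi_uw$. By (7), $AA^\top\to H+M$.

Differentiate (2) on a fixed ball. The derivative of $E_u$ is $O_P(h^{-1/2})$ by Lemma 1, and $\Psi_uw-\mathcal Y=O_P(1)$ by Lemma 3. So Lemma 3 gives $B=EA+o_P(1)$ uniformly. Integrating (5) and using Lemma 2,

$$\theta_\infty-\theta_0=A^\top\beta+o_P(1),\qquad\text{where }\beta=-E\int_0^\infty g\,dt.$$

With probability tending to 1, $g(\theta_\infty)=0$ and $E_{u_\infty}$ is invertible, so $\Psi_uw=\mathcal Y$ at $\theta_\infty$. By Lemma 3, $A(\theta_\infty-\theta_0)=r+o_P(1)$. Thus $\beta=(H+M)^{-1}r+o_P(1)$, whatever $E$ is.

Lemma 3 also gives $\Delta(Z)w_0=J(Z)J(\mathcal X)^\top\beta+o_P(1)$. Substituting into (3),

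$$F(u_\infty)=F(u_0)+Q\,(H+M)^{-1}r+o_P(1),\qquad Q=H(X,\mathcal X)-SH(X',\mathcal X). \tag{8}$$

Only $M$ depends on the algorithm. By the resolvent identity,

$$F_{\rm ANIL}-F_{\rm MTL}=Q\,(H+\mathcal K)^{-1}(D-\mathcal K)(H+D)^{-1}r+o_P(1).$$

The entries of $D-\mathcal K$ are bounded by 1, and those of $H$ by $L$, using (6). By Lemma 4, the four matrices have norms $O(L)$, $O(1/L)$, $O(1)$ and $O(1/L)$. Finally, $\mathbb E\|r\|^2=\|\mathcal Y\|^2+Nnk$ at every depth and width. Apply Markov's inequality, and choose $h_0$ so that the $o_P(1)$ term is at most $1/L$ with probability at least $1-\delta/2$. ∎

**Remark.** Theorem 2 is stated for a common hidden width, as are the linearization results behind the original proof. We do not treat the separate corollary of Wang et al. (2021) on residual networks.

## 5. Conclusion

With a fresh test head, the closeness of MTL and ANIL follows from a Lipschitz bound, a path-length bound and one second moment. With a common initial head, the two methods differ only in the head's bounded contribution to a kernel of order $L$. The term $\lambda\tau$ is unnecessary in both cases.

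# Appendix

**Overview of the Appendix.** Section A justifies two points of the setup. Section B covers unequal widths and negligible initial outputs. Section C proves the two lemmas used only in Theorem 2.

## A. More on the Setup

### A.1 Gradient Flow with ReLU

A *gate pattern* $\gamma$ assigns 0 or 1 to each hidden unit on each input. It is *compatible* with $\theta$ if it assigns 1 to positive pre-activations and 0 to negative ones. Replacing each ReLU by multiplication by its gate gives a smooth map $g_\gamma$, equal to $g$ wherever $\gamma$ is compatible. The proof of Lemma 1 applies to all these gated networks with the same constants.

A *Jacobian* of $g$ at $\theta$ is any convex combination of the Jacobians of the compatible $g_\gamma$. Jacobians of network outputs are defined in the same way. The first equation of (5) is then an upper semicontinuous differential inclusion with nonempty compact convex values, so it has locally Lipschitz solutions (Filippov, 1988, §7). Our results hold for any measurable choice of solution.

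Along a locally Lipschitz curve, $g-g_\gamma$ has derivative zero at almost every time at which it vanishes. There are finitely many patterns, so at almost every time $\dot g=B\dot\theta$ for every Jacobian $B$. This is the second equation of (5). It also justifies integrating Jacobians along line segments.

### A.2 Positive Definiteness

The right side of (4) decreases strictly from 1 to 0 on $[0,\pi]$. So distinct inputs have $\alpha_l\in(0,\pi/2]$ for $l\ge2$.

Take unit vectors $e_x$, $x\in\mathcal X$, whose Gram matrix is the depth-$(L-1)$ kernel $(\cos\alpha_{L-1})$. Then $\mathcal K$ is the Gram matrix of the functions $\xi\mapsto\sqrt2\,\sigma(\langle\xi,e_x\rangle)$ under the standard Gaussian measure. For $L\ge3$ no two $e_x$ are parallel. These functions then have their kinks on distinct hyperplanes, so they are linearly independent.

## B. Variants of the Setting

### B.1 Unequal Widths in Theorem 1

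Let layer $l$ have width $h_l\ge h$ and scaling $\sqrt{2/h_l}$. Lemma 2 and Theorem 1 use Lemma 1 only to compare $u$ with $u_0$. So it suffices to show that

$$T_l=\{z^l-z_0^l:\ \|u-u_0\|\le R\}$$

has radius $O_P(h^{-1/2})$.

Write $\operatorname{rad}T=\sup_{t\in T}\|t\|$ and $\omega(T)=\mathbb E_\xi\sup_{t\in T}\langle\xi,t\rangle$, with $\xi$ standard Gaussian. We use two classical inequalities (Vershynin, 2018, Theorems 7.2.11 and 8.7.1):

- *Sudakov–Fernique:* a 1-Lipschitz map does not increase $\omega$.
- *Chevet:* a standard Gaussian matrix $W$ with $m$ rows satisfies $\mathbb E\sup_{t\in T}\|Wt\|\le c\,(\omega(T)+\sqrt m\operatorname{rad}T)$, with $c$ an absolute constant.

Put $\rho_l=\mathbb E\operatorname{rad}T_l$ and $\omega_l=\mathbb E\,\omega(T_l)$, so $\rho_0=\omega_0=0$. We have $a^l-a_0^l=W_0^lt+e$ with $t\in T_{l-1}$ and $\|e\|\le R(\|z_0^{l-1}\|+\operatorname{rad}T_{l-1})$. Here $W_0^l$ is independent of $T_{l-1}$, and $\mathbb E\|z_0^{l-1}\|\le1$. Also, $(W_0^l)^\top\xi$ is distributed as $\|\xi\|$ times an independent standard Gaussian vector. The two inequalities give

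$$\omega_l\le\sqrt2\,\big(\omega_{l-1}+R(1+\rho_{l-1})\big),$$

$$\rho_l\le\sqrt{2/h_l}\,\big(c\,\omega_{l-1}+c\sqrt{h_l}\,\rho_{l-1}+R(1+\rho_{l-1})\big).$$

By induction, $\omega_l=O(1)$ and $\rho_l=O(h^{-1/2})$. ∎

### B.2 Negligible Initial Outputs

Wang et al. (2021) take the initial outputs to be negligible, which we did not need. To impose this, subtract from each network its initial output. That shifts the labels by $O_P(1)$ terms that are constant during training, and the proofs are unchanged.

The predictions then have deterministic limits. These are $SY'$ for a fresh head and, by (8),

$$SY'+Q(H+M)^{-1}\mathcal Y$$

for a common head. So (1) holds even if the two models are initialized independently of each other, again by making the $o_P(1)$ error smaller than $1/L$.

The second limit recovers the predictors derived in their App. B.3. For MTL the formulas coincide. For ANIL their correction term is $QE(E\Theta E)^{-1}E\mathcal Y=Q\Theta^{-1}\mathcal Y$. The statement of their Lemma 1 has $\Theta$ in place of $H$ in the ANIL test kernel. This changes $Q$ by $O(1)$, and hence the prediction by $O(1/L)$, so (1) holds for that expression too.

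## C. Proofs

### C.1 Proof of Lemma 3

Treat one output coordinate at a time, and write $W^L=w^\top$. For a compatible pattern with diagonal gate matrices $G^l$, the gradient in $W^l$ is $b^l(z^{l-1})^\top$, where

$$b^L=1,\qquad b^l=G^lc^l,\qquad c^l=\sqrt{2/h}\,(W^{l+1})^\top b^{l+1}.$$

All these vectors are $O_P(1)$. By Lemma 1, it suffices to show $b^l-b_0^l=o_P(1)$, uniformly over the ball and the compatible patterns. We use downward induction on $l$ in

$$b^l-b_0^l=G^l(c^l-c_0^l)+(G^l-G_0^l)c_0^l.$$

The first term is $o_P(1)$ by the induction hypothesis and $\|W^{l+1}-W_0^{l+1}\|\le R$. Two observations bound the second.

*Few gates change.* A gate can change only if its initial pre-activation has size at most $h^{-1/3}$, or moves by more than $h^{-1/3}$. The entries of $a_0^l$ are conditionally i.i.d. $\mathcal N(0,\|z_0^{l-1}\|^2)$, and $\|z_0^{l-1}\|\to1$. Lemma 1 gives $\|a^l-a_0^l\|=O_P(1)$. So each case accounts for $O_P(h^{2/3})$ gates.

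*The vector $c_0^l$ is spread out.* Write $z=z_0^l$, $a=W_0^{l+1}z$ and $b=b_0^{l+1}$, and let $\Pi$ project onto $z^\perp$. Given $z$, the matrix $W_0^{l+1}\Pi$ is independent of $a$ and of the later layers, which together determine $b$. Hence

$$(W_0^{l+1})^\top b=\frac{\langle a,b\rangle}{\|z\|^2}\,z+\|b\|\,\Pi\xi$$

for a standard Gaussian vector $\xi$. With the gates fixed, the output is linear in $a$ with gradient $b$. So $\langle a,b\rangle$ is the initial output, which is $O_P(1)$. Also $\|\xi-\Pi\xi\|=O_P(1)$. Thus $c_0^l=\sqrt{2/h}\,\|b\|\,\xi$ up to a vector of norm $O_P(h^{-1/2})$.

Since $\|\xi\|_\infty=O_P(\sqrt{\log h})$, the second term is $O_P(h^{-1/6}\sqrt{\log h})=o_P(1)$. ∎

### C.2 Proof of Lemma 4

**Angles.** Fix two distinct inputs. The last term of (4) is positive for $\alpha_l\in(0,\pi]$, so the positive angles $\alpha_l$ decrease to 0. That term equals $\alpha_l^3/(3\pi)+O(\alpha_l^5)$, which gives $\alpha_{l+1}=\alpha_l-\alpha_l^2/(3\pi)+O(\alpha_l^3)$. Hence $1/\alpha_{l+1}-1/\alpha_l\to1/(3\pi)$, and $l\alpha_l\to3\pi$.

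**The inverses.** Since $|\Theta_l|\le l$, (6) becomes $\Theta_{l+1}=(1-3/l)\Theta_l+1+o(1)$. So $y_l=\Theta_l-l/4$ satisfies $y_{l+1}=(1-3/l)y_l+o(1)$, which forces $y_l=o(l)$. For equal inputs, $\Theta_l=l$. Therefore

$$H/L\to\tfrac34I+\tfrac14\mathbf 1\mathbf 1^\top,$$

and $H+M\succeq(L/2)I$ for large $L$. At the finitely many remaining depths, $H+M\succeq M\succ0$.

**The matrix $S$.** Let $\mathcal K'=\mathcal K(X',X')$ and $x\in X$. As $\mathcal K$ is a positive semidefinite kernel, $\mathcal K(x,X')=\nu^\top\mathcal K'$ for some $\nu$. The corresponding row of $S$ is $\nu^\top(I-p_{\hat\tau}(\mathcal K'))$, whose norm is at most $\|\nu\|$. It remains to choose $\nu$ bounded as $L\to\infty$.

Repeated support inputs can be given coefficient 0, so assume they are distinct. With $\kappa=9\pi^2/(2L^2)$, the angle estimate gives, for large $L$,

$$\mathcal K'=(1-\kappa)\mathbf 1\mathbf 1^\top+\kappa I+o(\kappa)\succeq(\kappa/2)I.$$

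The row $\mathcal K(x,X')$ differs from the first row of $\mathcal K'$ by $O(\kappa)$. Hence $\nu$ differs from the first coordinate vector by $O(1)$. ∎
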